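# How Much of Noise Infusion Survives Formal Privacy? Tight Rates for Publishing an Employer's Shape While Hiding Its Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Input noise infusion multiplies all counts of an establishment by one secret factor. It blurs the establishment's size and preserves its *shape*, that is, its workforce shares or growth rates. The provably private algorithms of Haney et al. (SIGMOD 2017) blur both, and are far less accurate on tables with worker attributes.

We determine how accurately the shape of one establishment with $d\ge3$ cells can be published if its size must be hidden up to a factor $1+\alpha\le2$. Error is measured in misallocated workers. Let $x$ be the size, let $\kappa=\epsilon/\ln(1+\alpha)$, and fix $d,\alpha,\epsilon$. Under pure privacy, the error can be bounded independently of $x$ if and only if $d-1\le\kappa$. If $1<\kappa<d-1$, the optimal error under $(\epsilon,\delta)$ privacy, for large $x$ and small $\delta$, is $\Theta(\min\{x^{1-\kappa/(d-1)},\delta^{-1/\kappa}\})$. Under $\mu$-Gaussian privacy, the optimal worst-case error over all sizes is $\exp((1+o(1))\,d\ln^2(1+\alpha)/\mu^2)$ as $d\to\infty$.

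The lower bounds assume only that each establishment is indistinguishable from *some* establishment that is $1+\alpha$ times smaller. The matching algorithms hide every rescaling by up to $1+\alpha$ and every individual worker. By design, they do not meet the shape requirement of Haney et al.

**Keywords:** differential privacy, establishment data, noise infusion, lower bounds

## 1. INTRODUCTION

This paper studies how closely a provably private algorithm can imitate input noise infusion [1, 7], the method that the U.S. Census Bureau adopted for its employer-employee (ER-EE) statistics. All counts of an establishment, in all periods, receive the same distortion factor. Apart from a special treatment of small cells, ratios between these counts are therefore exact.

Haney et al. [11] proposed ER-EE privacy as a formal replacement. Their algorithms compete with noise infusion on employment totals. On a table with $d$ worker cells they divide the privacy budget by $d$, and they report errors within a factor of 100 of noise infusion. They ask whether such a loss is inherent in provable privacy.

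Their definitions protect shape on purpose, whereas an agency that uses noise infusion has already agreed to disclose it. The most direct way to improve on their results is thus to weaken the definition and hide only the size. This raises two questions:

- Is there *any* definition that hides size and allows shapes to be published up to a bounded number of workers?
- If not, how large is the unavoidable error?

The answers depend on how the number of cells compares with $\kappa=\epsilon/\ln(1+\alpha)$. We assume $d\ge3$ and $0<\alpha\le1$ throughout, and we make the following contributions.

(i) We give a very weak definition, *size hiding*, for the lower bounds, and a stronger one, *proportional privacy*, for the algorithms (Sec. 3). The bounds match, so they apply to every definition between the two.

(ii) We prove a single lower bound that covers pure, approximate and Gaussian privacy (Sec. 4). It uses no assumption about the privacy of workers.

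(iii) Under pure privacy with fixed $d,\alpha,\epsilon$, the optimal shape error is bounded if $d-1\le\kappa$ and grows as $x^{1-\kappa/(d-1)}$ otherwise. More generally, let $0<\beta\le1$ and $\rho>0$. One can publish shares with error $O(x^{-\beta})$, together with a size estimate with tail exponent $\rho$, if and only if $(d-1)\beta+\rho\le\kappa$ (Sec. 4 and 5).

(iv) For $1<\kappa<d-1$, allowing $\delta>0$ caps the error at order $\delta^{-1/\kappa}$, and this polynomial dependence on $1/\delta$ is optimal. The algorithm is noise infusion followed by Laplace noise. For $\kappa\ge4$, its total $L_1$ error on one establishment is $O(\alpha x/\epsilon+d^2\delta^{-1/\kappa}/\epsilon)$. Under the weaker definition, the leading term thus has no factor $d$ (Sec. 6).

(v) Under Gaussian privacy with fixed $\alpha,\mu$, the optimal worst-case error over all sizes is exponential in $d$. We find the exact exponential rate (Sec. 4 and 6).

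## 2. PRELIMINARIES

**Profiles.** The *profile* of an establishment is its vector $h\in\{0,1,2,\dots\}^d$ of employment counts. The cells may be worker types, time periods, or both. The *size* is $|h|=\sum_ih_i$ and the *shape* is $p(h)=h/|h|$. We set $p(0)=\bar p$, the uniform vector. We write

$$k=d-1,\qquad a=\ln(1+\alpha),\qquad \kappa=\epsilon/a .$$

An algorithm $\mathcal M$ takes a profile as input, and $P_h$ denotes its output distribution. In the lower bounds, all other establishments are held fixed, so $\mathcal M$ may be any algorithm on the whole database. Our algorithms are run independently on each establishment, as noise infusion is.

**Error.** The output of $\mathcal M$ determines an estimate $\hat p$ of the shape.

DEFINITION 2.1 (SHAPE ERROR). *For an integer $x\ge1$,*
$$\mathrm{err}_{\mathcal M}(x)=\max_{|h|=x}\ \mathbb E\,\|x\hat p-h\|_1 .$$

Multiplying $h$ by a secret factor has shape error zero. If an algorithm outputs noisy counts $Y$, we take $\hat p=p(Y_+)$, where $Y_+$ is the positive part. For every nonzero $z\ge0$,

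$$\|p(Y_+)-p(z)\|_1\le 2\|Y-z\|_1/|z| . \tag{1}$$

This is trivial if $Y_+=0$, and otherwise follows by comparing both shapes with $Y_+/|z|$. Hence the shape error is at most twice the expected $L_1$ error used in [11].

DEFINITION 2.2 (TAIL EXPONENT). *A size estimate $\hat x$ has tail exponent $\rho>0$ if there is a constant $C$ such that, for all $h$ and all $t\ge1$,*
$$P_h[\hat x\ge|h|/C]\ge 3/4\qquad\text{and}\qquad P_h[\hat x\ge t(|h|+1)]\le Ct^{-\rho}.$$

**Indistinguishability.** A *privacy curve* is a continuous, concave, nondecreasing function $F:[0,1]\to[0,1]$ with $F(t)\ge t$. We write $P\preceq_FQ$ if $P(S)\le F(Q(S))$ for every event $S$ [6]. The curves for $(\epsilon,\delta)$ privacy and $\mu$-Gaussian privacy are

$$F_{\epsilon,\delta}(t)=\min\{1,e^\epsilon t+\delta\},\qquad F_\mu(t)=\Phi(\Phi^{-1}(t)+\mu).$$

Here $\Phi$ is the standard normal distribution function, and $\varphi$ will denote its density. *Pure* privacy is the case $\delta=0$.

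## 3. FORMAL PRIVACY DEFINITIONS

### 3.1 Two Ways to Hide Size

DEFINITION 3.1 (SIZE HIDING). *$\mathcal M$ is $(\alpha,F)$-size hiding if for every profile $h$ there is a profile $h^-$ with*
$$\Big|\,|h^-|-\frac{|h|}{1+\alpha}\Big|\le d\qquad\text{and}\qquad P_h\preceq_FP_{h^-}.$$

The slack $d$ allows each cell to be rounded. The profile $h^-$ may have any shape, and the designer of the algorithm may choose it.

DEFINITION 3.2 (PROPORTIONAL PRIVACY). *Profiles $h$ and $h'$ are proportional $\alpha$-neighbors if $\|h-h'/\lambda\|_\infty\le1$ for some $\lambda\in[1,1+\alpha]$. $\mathcal M$ is $(\alpha,F)$-proportionally private if $P_h\preceq_FP_{h'}$ and $P_{h'}\preceq_FP_h$ for all such pairs.*

LEMMA 3.3. *Proportional privacy implies size hiding with the same parameters. So do strong and weak ER-EE privacy [11, Defs. 7.2, 7.4, 9.1], when the cells are worker types and the properties in the weak definition range over sets of cells.*

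### 3.2 Privacy Semantics

With $\lambda=1$, proportional privacy hides a worker's presence and attributes at an establishment. If the cells include periods, it hides the worker's whole history there.

It also hides scale. Suppose an attacker models the profile as $sp$, rounded to the nearest integers, where the scale $s$ is independent of the shape $p$ and of the other establishments. For each $p$, scales $s\le s'\le(1+\alpha)s$ give proportional neighbors. Pure proportional privacy therefore bounds the Bayes factor between $s$ and $s'$ by $e^\epsilon$.

This protects establishments less than [11] intends. As with noise infusion, an attacker who knows one large cell can combine it with the published shape to estimate the size.

## 4. LOWER BOUNDS

Shrinking a profile by a factor $1+\alpha$ costs one application of $F$, and divides the number of available profiles by about $(1+\alpha)^k$. Different profiles must therefore merge as they shrink. The next theorem weighs these two effects. Let

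$$T(t)=F(e^{-ka}t),\qquad \gamma=d(1+\alpha)/\alpha,\qquad L=(2\gamma+1)(\gamma+2).$$

Superscripts on $F$ and $T$ denote iteration.

THEOREM 4.1. *Let $\mathcal M$ be $(\alpha,F)$-size hiding with $\mathrm{err}_{\mathcal M}(x)\le R$. Let $J=\lfloor(\ln x)/a\rfloor$ and $m=\lceil\ln(Lk(4R+1))/a\rceil$. Then*
$$F^{m}\big(T^{\max\{J-m,0\}}(1)\big)\ge 1/2 .$$

COROLLARY 4.2. *Let $k>\kappa$. There is $c=c(d,\alpha,\epsilon)>0$ such that, for all $\delta\in[0,1]$ and $x\ge1$, every $(\alpha,F_{\epsilon,\delta})$-size hiding algorithm has*
$$1+\mathrm{err}_{\mathcal M}(x)\ge c\min\{x^{1-\kappa/k},\ \delta^{-1/\kappa}\}.$$

COROLLARY 4.3. *Let $ka>\mu$. If $\mathcal M$ is $(\alpha,F_\mu)$-size hiding and $\mathrm{err}_{\mathcal M}(x)\le R$ for all $x$, then*
$$4R+1\ge\frac1{2Lk}\exp\Big(\frac{ka^2}{\mu^2}-a-\frac a\mu\Big).$$

Under pure privacy, an accurate shape also forces a heavy tail on the published size.

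THEOREM 4.4. *Let $0<\beta\le1$. Suppose an $(\alpha,F_{\epsilon,0})$-size hiding algorithm has $\mathrm{err}_{\mathcal M}(x)=O(x^{1-\beta})$ and outputs a size estimate with tail exponent $\rho$. Then $k\beta+\rho\le\kappa$.*

For proportional privacy, the pure bound holds with explicit constants.

LEMMA 4.5. *If $k\ge\kappa$, every $(\alpha,F_{\epsilon,0})$-proportionally private algorithm has $\mathrm{err}_{\mathcal M}(x)\ge x^{1-\kappa/k}/24-k/4$.*

Proofs appear in Appendix B.

## 5. ALGORITHMS

The noise on the shape must shrink as the establishment grows. As with smooth sensitivity [14], passing to a neighbor then both shifts and dilates the noise. Dividing the budget between the two, as in [11, Def. 8.3], would lose in the exponent. We use a distribution for which small shifts cost nothing extra.

On a real vector space of dimension $n\ge2$ with the $L_1$ norm, let $\tau=(n+1)/2$. *Flat-topped noise* $Z$ has density proportional to $\max\{1,\|z\|_1\}^{-(n+\tau)}$. Let $\pi_{u,s}$ be the density of $u+sZ$.

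LEMMA 5.1. *$\mathbb E\|Z\|_1\le2$. If $|\ln(s'/s)|\le b$, and $u-u'$ lies in the space and has $\|u-u'\|_1\le\frac b7\min\{s,s'\}$, then $|\ln(\pi_{u',s'}/\pi_{u,s})|\le nb$ everywhere.*

---
**Algorithm 1** Shape and Size

**Input:** profile $h$ of size $x$; parameters $\alpha$, $\beta\in(0,1]$, $\rho\ge0$
**Output:** noisy shape $\hat p$ and, if $\rho>0$, noisy size $\hat x$

1. Set $\Gamma\leftarrow2d/(\beta a)$ and $\theta\leftarrow(1+x/\Gamma)^{-\beta}$.
2. Sample flat-topped $Z$ in the $k$-dimensional space $\{z:\sum_iz_i=0\}$.
3. Set $\hat p\leftarrow(1-\theta)p(h)+\theta\bar p+35\,\theta Z$.
4. If $\rho>0$, sample $V\sim Laplace(1/\rho)$ and set $\hat x\leftarrow(x+\Gamma)e^V$.

---

Step 4 is essentially the Log-Laplace mechanism of [11].

THEOREM 5.2. *If $k\beta+\rho\le\kappa$, then Algorithm 1 is $(\alpha,F_{\epsilon,0})$-proportionally private. Its shape error is at most $72\,\Gamma^\beta x^{1-\beta}$. If $\rho>0$, then $\hat x$ has tail exponent $\rho$.*

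## 6. APPROXIMATING PRIVACY

When $\delta>0$, the distortion factor can be bounded above. Additive noise of a fixed scale then hides the workers. This noise uses more budget when the factor is large, so we flatten the distribution of the factor near its upper end.

---
**Algorithm 2** Private Noise Infusion

**Input:** profile $h$; parameters $\alpha,\epsilon$ and $\delta\in(0,1]$
**Output:** noisy counts $Y$

1. Set $B\leftarrow a+\frac12+\frac1\kappa\ln\frac1\delta$.
2. Define $\psi$ on $(-\infty,B]$ by $\psi(0)=0$ and $\psi'(v)=\mathrm{sgn}(v)\,\kappa\,(1-\frac12e^{v-B})$.
3. Sample $V$ with density proportional to $e^{-\psi}$ on $(-\infty,B]$.
4. Sample $W$ with $d$ independent $Laplace(4de^B/\epsilon)$ coordinates.
5. Set $Y\leftarrow e^Vh+W$.

---

THEOREM 6.1. *Algorithm 2 is $(\alpha,F_{\epsilon,\delta})$-proportionally private. If $\kappa>1$, its shape error is at most $C_\kappa d^2\delta^{-1/\kappa}/\epsilon$ at every size, where $C_\kappa$ depends only on $\kappa$. If $\kappa\ge4$, then*
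$$\mathbb E\|Y-h\|_1\le\frac{16\,\alpha|h|}{\epsilon}+\frac{14\,d^2\delta^{-1/\kappa}}{\epsilon}.$$

Dividing $Y$ by $\mathbb Ee^V$ makes it unbiased. Any number of marginals can be formed by adding up the outputs for different establishments.

Gaussian privacy allows no failure event, so in that setting we leave the factor unbounded. We let the additive noise grow with the factor beyond a point $B$ that is rarely reached.

---
**Algorithm 3** Gaussian Noise Infusion

**Input:** profile $h$; parameters $\alpha$ and $0<\mu_1<\mu$
**Output:** noisy counts $Y$

1. Set $\nu\leftarrow\mu_1/a$, $B\leftarrow d/\nu^2$, $\Delta\leftarrow(\mu-\mu_1)/2$ and $\eta\leftarrow\Delta\varphi(\Delta)/\Phi(\Delta)$.
2. Let $\psi(v)=\nu^2v^2/2$ for $|v|\le B$, and $\psi(v)=\nu^2B^2/2+2(|v|-B)$ otherwise.
3. Sample $V$ with density proportional to $e^{-\psi}$, and flat-topped $Z$ in $\mathbb R^d$.
4. Set $Y\leftarrow e^Vh+s(V)Z$, where $s(v)=(7d^2/\eta)\,e^{\max\{v,B\}}$.

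---

THEOREM 6.2. *Fix $\alpha$ and $\mu_1<\mu$. For all sufficiently large $d$, Algorithm 3 is $(\alpha,F_\mu)$-proportionally private, and its shape error is $O(d^2e^{da^2/\mu_1^2})$ uniformly in the size.*

## 7. UTILITY COST

THEOREM 7.1. *Let $d\ge3$ and $0<\alpha\le1$. Each statement below holds whether $\mathcal M$ ranges over size hiding algorithms or over proportionally private ones.*

*(a) Fix $d,\alpha,\epsilon$ and use the curve $F_{\epsilon,\delta}$. If $k\le\kappa$, some algorithm with $\delta=0$ has bounded shape error. If $k>\kappa$, and either $\delta=0$ or $\kappa>1$, then uniformly in $x$ and $\delta$,*
$$1+\inf_{\mathcal M}\mathrm{err}_{\mathcal M}(x)=\Theta\big(\min\{x^{1-\kappa/k},\ \delta^{-1/\kappa}\}\big).$$

*(b) Let $\delta=0$, $0<\beta\le1$ and $\rho>0$. Shape error $O(x^{1-\beta})$ and tail exponent $\rho$ can be achieved together if and only if $k\beta+\rho\le\kappa$.*

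*(c) Fix $\alpha,\mu$ and use the curve $F_\mu$. Then*
$$\lim_{d\to\infty}\frac1d\ln\,\inf_{\mathcal M}\sup_x\mathrm{err}_{\mathcal M}(x)=\frac{\ln^2(1+\alpha)}{\mu^2}.$$

Table 1 evaluates these rates at budgets tested in [11]. It omits constant factors, and we report no experiments.

| $\epsilon$ | $\kappa$ | Largest $d$ with bounded error ($\delta=0$) | Exponent of $x$ at $d=40$ ($\delta=0$) | $\delta^{-1/\kappa}$ at $\delta=10^{-9}$ |
|---|---|---|---|---|
| 0.25 | 2.62 | 3 | 0.93 | 2700 |
| 0.5 | 5.25 | 6 | 0.87 | 52 |
| 1 | 10.49 | 11 | 0.73 | 7.2 |
| 2 | 20.98 | 21 | 0.46 | 2.7 |
| 4 | 41.97 | 42 | 0 | 1.6 |

Table 1: The rates of Theorem 7.1(a) at $\alpha=0.1$.

**Finding 1: The threshold lies within the range of budgets used in [11].** At $\alpha=0.1$, a table of two sexes by four education levels admits bounded shape error under pure privacy exactly when $\epsilon\ge7\ln1.1\approx0.667$. At $\epsilon=2$, a time series admits it for 21 periods but not for 22.

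**Finding 2: A distortion factor with finite variance costs two more cells.** Suppose a pure algorithm has bounded shape error, meets the first condition of Definition 2.2, and has $\mathbb E\hat x^2=O((x+1)^2)$. By Markov's inequality it has tail exponent 2, so $\kappa\ge d+1$. Algorithm 1 achieves all three properties when $\kappa>d+1$.

**Finding 3: Giving up shape protection removes the factor $d$ from the leading term when $\delta>0$ and $\kappa\ge4$.** With budget $\epsilon/d$ per cell, Lemma 9.3 of [11] gives total error $O(d\alpha x/\epsilon+d^2/\epsilon)$ on one establishment. Algorithm 2 has leading term $O(\alpha x/\epsilon)$. Its additive term carries the factor $\delta^{-1/\kappa}$, which is mild at $\epsilon=2$ and severe at $\epsilon=0.25$.

## 8. CONCLUSIONS

Noise infusion suggests that an establishment's size can be hidden while its shape is disclosed. We found the optimal rates at which formal privacy permits this. Under pure privacy, bounded error is possible for at most $1+\epsilon/\ln(1+\alpha)$ cells. Beyond that, bounded error costs a power of $1/\delta$ under approximate privacy, or an exponential in $d$ under Gaussian privacy. No size hiding definition avoids these costs.

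Our optimality results concern the shape of a single establishment, and we have not optimized constants. We do not determine the optimal error under weak ER-EE privacy itself, or for sums over many establishments.

## 9. REFERENCES

[1] J. M. Abowd, K. Gittings, K. L. McKinney, B. E. Stephens, L. Vilhuber, and S. Woodcock. Dynamically consistent noise infusion and partially synthetic data as confidentiality protection measures for related time series. Working Paper CES-12-13, U.S. Census Bureau, 2012.

[2] M. S. Alvim, M. E. Andrés, K. Chatzikokolakis, and C. Palamidessi. On the relation between differential privacy and quantitative information flow. In *ICALP*, 2011.

[3] Z. W. Birnbaum. An inequality for Mill's ratio. *Annals of Mathematical Statistics*, 13(2), 1942.

[4] M. Boedihardjo, T. Strohmer, and R. Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329, 2024.

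[5] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, and C. Palamidessi. Broadening the scope of differential privacy using metrics. In *PETS*, 2013.

[6] J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 84(1), 2022.

[7] T. Evans, L. Zayatz, and J. Slanta. Using noise for disclosure limitation of establishment tabular data. *Journal of Official Statistics*, 14(4), 1998.

[8] B. Finley, A. M. Caruso, J. C. Doty, A. Machanavajjhala, M. R. Meyer, D. Pujol, W. Sexton, and Z. Terner. Slowly scaling per-record differential privacy. arXiv:2409.18118, 2024.

[9] J. Fitzsimons. Better privacy guarantees for larger groups. arXiv:2607.14406, 2026.

[10] Q. Geng, W. Ding, R. Guo, and S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. In *AISTATS*, 2020.

[11] S. Haney, A. Machanavajjhala, J. M. Abowd, M. Graham, M. Kutzbach, and L. Vilhuber. Utility cost of formal privacy for releasing national employer-employee statistics. In *SIGMOD*, 2017.

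[12] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[13] R. Hladík and J. Tětek. Smooth sensitivity revisited: Towards optimality. arXiv:2407.05067, 2024.

[14] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007.

[15] J. Seeman, W. Sexton, D. Pujol, and A. Machanavajjhala. Privately answering queries on skewed data via per-record differential privacy. *PVLDB*, 17, 2024.

[16] K. Webb, P. Protivash, J. Durrell, D. Toth, A. Slavković, and D. Kifer. Statistics-friendly confidentiality protection for establishment data, with applications to the QCEW. *PoPETs*, 2026. arXiv:2509.01597.

# APPENDIX

## A. RELATED WORK

**Privacy for establishments:** Multiplicative neighbors and the distinction between size and shape are due to Haney et al. [11], who also observed that noise infusion reveals shape. Per-record privacy [8, 15] protects membership, with a loss that grows with the record. Webb et al. [16] use Gaussian privacy with neighbors that let each attribute move separately within an interval, which again protects shape. They recommend square-root intervals, to which our lower bounds do not apply. Fitzsimons [9] proves optimal rates for count-dependent privacy with relative error on each count. We know of no earlier bounds on publishing an establishment's shape when only its size and its workers are hidden.

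**Lower bounds:** Theorem 4.4 and Lemma 4.5 are packing arguments in the style of Hardt and Talwar [12]. Such arguments are developed for pure metric privacy [5] in [4]. The quantity $G_j$ below is the one that underlies min-entropy leakage, which Alvim et al. [2] bound under pure differential privacy. Theorem 4.1 tracks it across scales for an arbitrary privacy curve. This accounting gives the sharp dependence on $\delta$ and $\mu$.

**Noise distributions:** Polynomial tails for data-dependent noise go back to Nissim et al. [14]. Hladík and Tětek [13] showed in one dimension that shift and dilation need not have separate budgets. Lemma 5.1 applies that idea in higher dimension, with dilation as the dominant cost. Truncating Laplace noise at a cost of $\delta$ is standard [10].

## B. PROOFS

PROOF OF **LEMMA 3.3**. Let $h^-_i=\lceil h_i/(1+\alpha)\rceil$. Then $\|h^--h/(1+\alpha)\|_\infty<1$. So $h^-$ has the required size, and $h^-$ and $h$ are proportional neighbors.

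For ER-EE privacy, fix a list of potential workers of each type, and let a profile $h$ employ the first $h_i$ on list $i$. We have $h_i^-\le h_i\le(1+\alpha)h_i^-$, and the same inequalities hold for sums over any set of cells. The two tables are therefore equal, or are both weak and strong $\alpha$-neighbors. □

PROOF OF **THEOREM 4.1**. If $m\ge J$ the left side equals 1, so assume $m<J$.

*A packing.* Let $r=\lfloor4R\rfloor+1$. Let $A_0$ consist of the profiles of size $x$ whose first $k$ coordinates are multiples of $r$ in $[0,x/k]$. Their number $K$ is at least $(x/(kr))^k$. The events
$$S_h=\{\|x\hat p-h\|_1\le2R\},\qquad h\in A_0,$$
are disjoint because $r>4R$. By Markov's inequality, $P_h(S_h)\ge1/2$.

*Shrinking.* Fix a choice of $h^-$ for every $h$. Let $A_{j+1}=\{h^-:h\in A_j\}$ and $x_j=xe^{-aj}$. Since $d+e^{-a}\gamma=\gamma$, induction shows that every profile in $A_j$ has size within $\gamma$ of $x_j$. There are at most $(s+1)^k$ profiles of size $s$. For $j\le J$ we have $x_j\ge1$, and so
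$$|A_j|\le(2\gamma+1)(x_j+\gamma+1)^k\le(Lx_j)^k .$$
Since $e^{am}\ge Lkr$, we have $(Lx_m)^k\le K$. Also $|A_j|\le K$ for every $j$. Hence, for $0\le j\le J$,
$$|A_j|\le N_j:=K\,e^{-ka\max\{j-m,0\}} .$$

*A recursion.* Let $G_j$ be the supremum of $\sum_{h\in A_j}P_h(E_h)$ over families of disjoint events $(E_h)_{h\in A_j}$. Let $q_j=G_j/N_j$. Then $q_j\le1$ and $q_0\ge1/2$.

Fix $j<J$ and such a family, and put $t_h=P_{h^-}(E_h)$. Merging the events of profiles with the same $h^-$ shows that $\sum_ht_h\le G_{j+1}$. Apply Jensen's inequality with weight $1/N_j$ on each $t_h$ and the remaining weight on 0. As $F(0)\ge0$,
$$\frac1{N_j}\sum_{h\in A_j}P_h(E_h)\le\frac1{N_j}\sum_{h\in A_j}F(t_h)\le F\Big(\frac{G_{j+1}}{N_j}\Big).$$
Thus $q_j\le F(q_{j+1})$ for $j<m$, and $q_j\le T(q_{j+1})$ for $m\le j<J$. Both maps are nondecreasing, so $1/2\le q_0\le F^m(T^{J-m}(1))$. □

PROOF OF **COROLLARY 4.2**. We may assume that $R=\mathrm{err}_{\mathcal M}(x)$ is finite. Let $\xi=e^{-(k-\kappa)a}<1$. Summing geometric series gives
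$$T^n(1)\le\xi^n+\frac{\delta}{1-\xi},\qquad F^m(t)\le e^{\epsilon m}\Big(t+\frac\delta{e^\epsilon-1}\Big).$$
Put $C=1/(1-\xi)+1/(e^\epsilon-1)$. We have $\xi^{\max\{J-m,0\}}\le\xi^{J-m}$ and $e^{aJ}\ge x/2$. Theorem 4.1 therefore gives
$$\tfrac12\le e^{\epsilon m}(\xi^{J-m}+C\delta)\le(e^{am})^k(2/x)^{k-\kappa}+C\delta\,(e^{am})^\kappa .$$
One of the last two terms is at least $1/4$. Hence $e^{am}\ge c'\min\{x^{1-\kappa/k},\delta^{-1/\kappa}\}$ for some $c'=c'(d,\alpha,\epsilon)>0$. Finally, $e^{am}\le2Lk(4R+1)$. □

The Gaussian proofs use the hazard rate $H(z)=\varphi(z)/\Phi(-z)$. It is increasing and satisfies $z\le H(z)\le\max\{z,0\}+1$. The upper bound follows from Birnbaum's inequality $H(z)\le(z+\sqrt{z^2+4})/2$ for $z\ge0$ [3]. For $z_1\le z_2$,

$$\Phi(-z_1)/\Phi(-z_2)=\exp\int_{z_1}^{z_2}H(z)\,dz. \tag{2}$$

PROOF OF **COROLLARY 4.3**. The sequence $T^n(1)$ decreases to a fixed point $t^*<1$ of $T$. In Theorem 4.1, $m$ does not depend on $x$. Letting $x\to\infty$ gives $F_\mu^m(t^*)\ge1/2$. In particular $t^*>0$. Write $t^*=\Phi(-z)$, so that $m\mu\ge z$.

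The fixed point equation says $\Phi(-z-\mu)=e^{-ka}\Phi(-z)$. By (2),
$$ka=\int_z^{z+\mu}H\le\mu\,(\max\{z+\mu,0\}+1).$$
As $ka>\mu$, this gives $z\ge ka/\mu-\mu-1$. The claim follows from $2Lk(4R+1)\ge e^{am}\ge e^{az/\mu}$. □

PROOF OF **THEOREM 4.4**. Use $A_j$, $S_h$ and $J$ from the proof of Theorem 4.1, with $R=\mathrm{err}_{\mathcal M}(x)$. Then $r=O(x^{1-\beta})$, so $K=\Omega(x^{k\beta})$. Let $E=\{\hat x\ge x/C\}$, with $C$ from Definition 2.2. Each $h\in A_0$ has $P_h(S_h\cap E)\ge1/4$.

Shrinking $J$ times costs a factor $e^{\epsilon J}\le x^\kappa$ and ends at a profile of size at most $\gamma+2$. Since the $S_h$ are disjoint,
$$\frac K4\le x^\kappa\sum_{|h|\le\gamma+2}P_h(E)=O(x^{\kappa-\rho}).$$
The last step applies the tail bound to finitely many fixed profiles. Letting $x\to\infty$ gives $k\beta\le\kappa-\rho$. □

PROOF OF **LEMMA 4.5**. The map $h\mapsto\lfloor h/(1+\alpha)\rfloor$ moves to a proportional neighbor. It takes a profile of size $x$ to 0 within $\lfloor(\ln x)/a\rfloor+1$ steps. Hence $P_h\le e^\epsilon x^\kappa P_0\le2^kx^\kappa P_0$, where we used $\epsilon\le ka$.

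Let $R=\mathrm{err}_{\mathcal M}(x)$, and define $S_h$ as above for all $\binom{x+k}k\ge x^k/k!$ profiles of size $x$. Profiles whose events contain a given output are within $L_1$ distance $4R$ of each other. They are determined by their first $k$ coordinates, so there are at most $2^k\binom{\lfloor4R\rfloor+k}k\le2^k(4R+k)^k/k!$ of them. Summing $P_h(S_h)\ge1/2$ over $h$ gives
$$x^k/2\le4^kx^\kappa(4R+k)^k .$$
Since $4\cdot2^{1/k}<6$, we get $4R+k\ge x^{1-\kappa/k}/6$. □

PROOF OF **LEMMA 5.1**. The density of $\|Z\|_1$ is proportional to $t^{n-1}$ on $[0,1]$ and to $t^{-\tau-1}$ beyond. Its mean is
$$\frac{1/(n+1)+1/(\tau-1)}{1/n+1/\tau}=\frac n{n-1}\le2 .$$

By symmetry assume $s'=e^\ell s$ with $0\le\ell\le b$. At a point $y$, let $M=\max\{s,\|y-u\|_1\}$ and $M'=\max\{s',\|y-u'\|_1\}$. Then
$$\ln\frac{\pi_{u',s'}(y)}{\pi_{u,s}(y)}=\tau\ell-(n+\tau)\ln\frac{M'}M .$$
The triangle inequality gives $M\le(1+b/7)M'$ and $M'\le\max\{e^\ell,1+b/7\}M$.

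The log-ratio is therefore at most $\tau b+(n+\tau)b/7$. This is at most $nb$, because $8\tau\le6n$ for $n\ge2$. It is also at least $-\max\{n\ell,(n+\tau)b/7\}\ge-nb$. □

In the next three proofs, $h$ and $h'$ are proportional neighbors of sizes $x$ and $x'$. We write

$$h'=e^\ell(h+w),\qquad 0\le\ell\le a,\qquad\|w\|_1\le d. \tag{3}$$

PROOF OF **THEOREM 5.2**. Let $b=\beta a$. Then $b\le\ln2$ and $\Gamma=2d/b\ge2d/\alpha$. By (3), $x-d\le x'\le(1+\alpha)(x+d)$. It follows that
$$|\ln(x'+\Gamma)-\ln(x+\Gamma)|\le a .$$
So step 4 has privacy loss at most $\rho a$, and $|\ln(\theta'/\theta)|\le b$.

Let $X=\max\{x,x'\}$, which we may assume is positive, and let $\theta_0=\min\{\theta,\theta'\}$. Since $\beta\le1$, we have $\theta_0\ge\Gamma/(X+\Gamma)$, and hence $1-\theta\le X/(X+\Gamma)$. One of $h$ and $h+w$ has size at least $X/2$, so (1) gives $\|p(h)-p(h')\|_1\le4d/X$.

The centers $u,u'$ of the noise in step 3 satisfy
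$$u-u'=(1-\theta)(p(h)-p(h'))+(\theta'-\theta)(p(h')-\bar p).$$
Therefore
$$\|u-u'\|_1\le\frac{4d}{X+\Gamma}+2(e^b-1)\theta_0\le2b\theta_0+3b\theta_0=\frac b7\cdot35\,\theta_0 .$$
By Lemma 5.1, step 3 has privacy loss at most $kb$. The total is at most $(k\beta+\rho)a\le\epsilon$.

For accuracy, $\mathbb E\|\hat p-p(h)\|_1\le2\theta+70\theta\le72(\Gamma/x)^\beta$. Since $\Gamma\ge1$,
$$\Pr[\hat x\ge t(x+1)]\le\Pr[e^V\ge t/\Gamma]\le(\Gamma/t)^\rho .$$
Finally, $\Pr[\hat x\ge2^{-1/\rho}x]\ge\Pr[V\ge-(\ln2)/\rho]=3/4$. □

PROOF OF **THEOREM 6.1**. Integrating $\psi'$ gives
$$\max\{\kappa|v|/2,\ \kappa|v|-\kappa/2\}\le\psi(v)\le\kappa|v| .$$
The integral of $e^{-\psi}$ is thus at least $1/\kappa$, and the density $g$ of $V$ satisfies

$$g(v)\le\kappa\min\{e^{-\kappa|v|/2},\ e^{\kappa/2-\kappa|v|}\}. \tag{4}$$

*Privacy.* It suffices to compare the law of $(V,Y)$ on input $h$ with the law of $(V+\ell,Y)$ on input $h'$. Let $f$ be the density of $W$. By (3), the two densities at $(v,y)$ are
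$$g(v)f(y-e^vh)\qquad\text{and}\qquad g(v-\ell)f(y-e^vh-e^vw).$$
Let $v\le B$. Since $e^{-a}\ge1/2$, we have $|\psi'|\le\kappa(1-e^{v-B}/4)$ on $[v-\ell,v]$. So the logarithms of the first factors differ by at most $\epsilon(1-e^{v-B}/4)$. The logarithms of the second factors differ by at most
$$de^v\cdot\frac{\epsilon}{4de^B}=\frac{\epsilon\, e^{v-B}}4 .$$
The sum of the two bounds is $\epsilon$.

The event $v>B$ has probability 0 under the first law. Under the second, (4) bounds its probability by $\Pr[V>B-a]\le e^{\kappa/2-\kappa(B-a)}=\delta$. This proves privacy in both directions.

*Accuracy.* We have $\mathbb E\|W\|_1=4d^2e^B/\epsilon\le14d^2\delta^{-1/\kappa}/\epsilon$. By (1) with $z=e^Vh$, the shape error is at most $2\,\mathbb Ee^{-V}\,\mathbb E\|W\|_1$. For $\kappa>1$, (4) gives $\mathbb Ee^{-V}\le1+\kappa e^{\kappa/2}/(\kappa-1)$.

For $\kappa\ge4$, (4) also gives
$$\mathbb E|e^V-1|\le2\kappa\int_0^\infty(e^v-1)e^{-\kappa v/2}\,dv=\frac8{\kappa-2}\le\frac{16}\kappa\le\frac{16\alpha}\epsilon .$$
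The bound on $\mathbb E\|Y-h\|_1$ follows by the triangle inequality. □

PROOF OF **THEOREM 6.2**. Let $g$ be the density of $V$. We again compare $(V,Y)$ on input $h$ with $(V+\ell,Y)$ on input $h'$. The densities are
$$g(v)\,\pi_{e^vh,\,s(v)}(y)\qquad\text{and}\qquad g(v-\ell)\,\pi_{e^v(h+w),\,s(v-\ell)}(y).$$
Let $P,Q$ be these two laws, in either order. Asymptotic notation refers to $d\to\infty$ and is uniform over neighbors.

*A pure bound.* Let $\ell_+$ be the length of $[v-\ell,v]\cap[B,\infty)$. We pass from one density to the other in three steps.

- Moving the center at scale $s(v)$ changes the log-density by at most $\eta$. This is Lemma 5.1 with $b=\eta/d$, which applies since $\|e^vw\|_1\le de^v\le\frac{\eta}{7d}s(v)$.
- Changing the scale contributes at most $d\ell_+$, by the same lemma with $b=\ell_+$.
- Changing $g$ contributes at most $d(\ell-\ell_+)+2\ell_+$, since $|\psi'|\le d$ everywhere and $\psi'=2$ above $B$.

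Hence, for every event $S$,

$$P(S)\le e^{\epsilon^*}Q(S),\qquad\epsilon^*=(d+2)a+\eta. \tag{5}$$

*A nearly Gaussian bound.* Since $\psi(v)\le\nu^2v^2/2$ everywhere, $g$ equals $C$ times the $N(0,\nu^{-2})$ density on $[-B,B]$, for some $C\le1$. Let $I=[-B+a,B]$. Under both laws, $v\notin I$ has probability at most
$$\delta_0:=\Pr[|V|>B-a]\le2\Phi(-\nu(B-a))+\nu e^{-\nu^2B^2/2}=\exp\Big(-(1+o(1))\frac{d^2a^2}{2\mu_1^2}\Big).$$

On $I$, the densities of $v$ under $P$ and $Q$ are $Cn_P$ and $Cn_Q$. Here $n_P,n_Q$ are normal densities of equal variance whose means are $\nu\ell\le\mu_1$ standard deviations apart. Also $\ell_+=0$ on $I$, so the conditional densities of $y$ agree within a factor $e^\eta$.

Put $\chi(v)=\mathbf 1_I(v)P(S\mid v)$. Then $C\int\chi n_Q\le e^\eta Q(S)$. The Neyman–Pearson lemma gives $\int\chi n_P\le F_{\mu_1}(\int\chi n_Q)$, and concavity gives $CF_{\mu_1}(t)\le F_{\mu_1}(Ct)$. Whenever $e^\eta Q(S)\le1$, we conclude that

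$$P(S)\le F_{\mu_1}(e^\eta Q(S))+\delta_0. \tag{6}$$

*Combining the bounds.* First let $Q(S)=\Phi(-z)$ with $0\le z\le\infty$, and put $z_0=\epsilon^*/\mu+\mu/2$.

Suppose $z\ge z_0$. By (2) and $H(t)\ge t$, we have $F_\mu(Q(S))\ge e^{\mu z_0-\mu^2/2}Q(S)=e^{\epsilon^*}Q(S)$. So (5) gives $P(S)\le F_\mu(Q(S))$.

Suppose $0\le z<z_0$. Since $\eta=\Delta H(-\Delta)$ and $H$ is increasing, (2) gives $e^\eta Q(S)\le\Phi(-z+\Delta)$. By (6), $P(S)\le\Phi(-z+\mu-\Delta)+\delta_0$. On the other hand,
$$\Phi(-z+\mu)-\Phi(-z+\mu-\Delta)\ge\Delta\,\varphi(z_0+\mu)=\exp\Big(-(1+o(1))\frac{d^2a^2}{2\mu^2}\Big).$$
This exceeds $\delta_0$ for large $d$, because $\mu_1<\mu$. So again $P(S)\le F_\mu(Q(S))$.

Now let $Q(S)>1/2$. If $P(S)\le1/2$ there is nothing to prove. Otherwise, apply the case just proved to $S^c$ with $P$ and $Q$ exchanged. It gives $Q(S^c)\le F_\mu(P(S^c))$, which is equivalent to $P(S)\le F_\mu(Q(S))$.

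*Accuracy.* By (1) and Lemma 5.1, the shape error is at most
$$4\,\mathbb E[s(V)e^{-V}]\le\frac{28d^2}\eta\big(1+e^B\,\mathbb Ee^{-V}\big).$$
Splitting the expectation at $\pm B$ gives $\mathbb Ee^{-V}\le1+e^{1/(2\nu^2)}+\nu e^{B-\nu^2B^2/2}=O(1)$. Finally, $B=da^2/\mu_1^2$. □

PROOF OF **THEOREM 7.1**. By Lemma 3.3, it suffices to have lower bounds for size hiding algorithms and upper bounds for proportionally private ones.

(a) The lower bound is Corollary 4.2. For the upper bound, use Theorem 5.2 with $\beta=\min\{1,\kappa/k\}$ and $\rho=0$. When $k>\kappa$ and $\delta^{-1/\kappa}$ is the smaller term, use Theorem 6.1 instead.

(b) Combine Theorems 4.4 and 5.2.

(c) Since $Lk=O(d^3)$, Corollary 4.3 shows that the lower limit is at least $a^2/\mu^2$. Theorem 6.2 shows that the upper limit is at most $a^2/\mu_1^2$ for every $\mu_1<\mu$. □
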